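# Entropy thresholds for controller synthesis from data with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the input of an experiment must be, relative to the bound on the actuator error, for input-state data to certify a stabilizing controller for a discrete-time linear system. This signal-to-noise ratio is measured as a ratio of volumes. The experiment may be tailored to the plant, with restarts, large initial states and accurate sensors.

Consider a stabilizable plant with $m$ inputs and topological entropy $h$, and suppose first that the errors that actually occur are zero. Under both energy and instantaneous bounds, the threshold for a common quadratic Lyapunov function is $e^h$. The linear matrix inequality of Bisoffi, Li, De Persis and Monshizadeh for instantaneous bounds has threshold $m^{m/2}e^h$. Below $\cosh h$, no linear time-invariant controller stabilizes all consistent systems, so giving up the Lyapunov function saves less than one bit for any $m$.

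If success is required for all admissible errors, the lower bounds persist and the upper bounds grow by a factor of at most $3^m$. For $m=1$ they do not grow, and $\cosh h$ is exact.

## I. Introduction

We want to know how strongly an unknown linear time-invariant (LTI) system must be excited before its input-state data certify a stabilizing controller, when actuators and sensors have bounded errors. Such data determine only a set of consistent systems, and a certificate must cover the whole set.

Bisoffi, Li, De Persis and Monshizadeh [1] gave two linear matrix inequalities (LMIs) for this task. Both come with a signal-to-noise condition, which asks that the data dominate the errors in every direction. Under it, the LMI for an energy bound is equivalent to the existence of a gain with a common quadratic Lyapunov function. The LMI for an instantaneous bound is sufficient. The signal-to-noise conditions do not say when the LMIs are feasible.

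We ask what signal-to-noise ratio at the actuators is really needed, and how much of it is due to the plant, to the Lyapunov function and to the LMI. A bounded input error can mimic a change in the actuator gains, however long the experiment, and an unstable plant tolerates only a limited change. The resulting limit is governed by the topological entropy
$$h(A):=\sum_i \log\max\{1,|\lambda_i(A)|\}.$$

*Related literature.* The energy-bound test of [1] is extended in [2] to data without the signal-to-noise assumption, and [3] treats instantaneous bounds by polynomial optimization. Designs without a common Lyapunov function are studied in [4]. These works test a given data set.

Limits over all experiments were obtained recently by Peregudin and Dinh, for bounded inputs and zero initial state. In [5] they are exact for scalar plants with process disturbances. In [6] they hold up to constant factors for multivariable plants under spectral conditions. Neither work considers actuator errors. Gain uncertainty is used in [7] to show that learning to stabilize can be statistically hard.

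Entropy thresholds are classical for a *known* plant controlled over a limited channel [8]. For sector-bounded errors and one input, $e^h$ appears in [9], [10]. The closest result is that of Qiu, Gu and Chen [11], who obtain a total capacity of $h$ for parallel input channels, each perturbed by a norm-bounded operator. Our bound $e^h$ in the energy case is a counterpart of theirs and of Bode's integral.

The uncertainty left by data differs from that in [11] in three ways. It couples the channels, it is real and constant, and under an instantaneous bound it is shaped by a polytope. For one input, constant real uncertainty is the gain margin problem solved in [12]. We borrow its conformal mapping argument and extend the resulting bound to any number of inputs.

*Contribution.* Let $\nu$ be the volume of the smallest centered ellipsoid that covers the inputs, divided by that of the error ball; see (7). For every stabilizable plant and zero actual errors, the infimum of $\nu$ over successful experiments is as follows (Theorem 4).

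| Requirement | Energy bound | Instantaneous bound |
|---|---|---|
| LMI of [1] feasible | $e^h$ | $m^{m/2}e^h$ |
| Gain with common quadratic Lyapunov function | $e^h$ | $e^h$ |
| Any LTI controller | in $[\cosh h,e^h]$ | in $[\cosh h,e^h]$ |
| Any LTI controller, $m=1$ | $\cosh h$ | $\cosh h$ |

The lower bounds hold for all experiments. The upper bounds use plant-dependent experiments with large initial states and accurate sensors, and one run suffices if the state matrix is cyclic. Theorem 4 also covers nonzero errors. Theorem 3 gives a lower bound on the sensor side, for static gains. The bound $\cosh h$ rests on a determinant inequality for real perturbations, Proposition 1, which we have not found in the literature.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and the induced matrix norm is $\|\cdot\|$. The closed unit ball of the $p$-norm is $\mathbb B_p$, and $\|M\|_{p\to2}:=\max_{c\in\mathbb B_p}|Mc|$. A *contraction* is a real matrix $\Upsilon$ with $\|\Upsilon\|\le1$. Matrices are real unless stated otherwise.

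Given $A,B,K$ and a complex square matrix $Z$ with $Z-A-BK$ invertible, let
$$S(Z):=I+K(Z-A-BK)^{-1}B.$$
For $Z=zI$ this is the input sensitivity function. From $\det(I+MN)=\det(I+NM)$ and $(I+\Delta)^{-1}=I-(I+\Delta)^{-1}\Delta$, we get
$$\det S(Z)=\frac{\det(Z-A)}{\det(Z-A-BK)},\tag{1}$$
$$\frac{\det(I+\Delta S(Z))}{\det(I+\Delta)}=\frac{\det\big(Z-A-B(I+\Delta)^{-1}K\big)}{\det(Z-A-BK)}\tag{2}$$
whenever $I+\Delta$ is invertible.

### B. Determinant inequality for real perturbations

Robustness to real perturbations does not bound the norm of a complex matrix. It does constrain the determinant.

**Proposition 1.** *Let $M\in\mathbb C^{m\times m}$ satisfy $\det(I+\Upsilon M)\ne0$ for all contractions $\Upsilon$. If $\det M$ is real, then $|\det M|<1$.*

*Proof.* We may assume $M$ invertible. Multiplying $M$ on the left by a real orthogonal matrix preserves both hypothesis and conclusion. For $m=1$, if $|M|\ge1$ then $\Upsilon=-1/M$ contradicts the hypothesis.

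Let $m=2$ and suppose $|\det M|\ge1$. Applying a reflection if needed, assume $\det M\le-1$. Let $R_\varphi$ be the rotation by $\varphi$. Since $R_{\varphi+\pi}=-R_\varphi$, there is $\varphi$ for which $\operatorname{tr}(R_\varphi M)$ is real and nonpositive. Then
$$\det(I+rR_\varphi M)=1+r\operatorname{tr}(R_\varphi M)+r^2\det M$$
is real, equals $1$ at $r=0$ and is nonpositive at $r=1$. It vanishes for some $r\in(0,1]$, a contradiction.

Let $m\ge3$ and argue by induction. Some real unit vector is orthogonal to the imaginary parts of the first column of $M$ and of the first row of $M^{-1}$. Multiply $M$ on the left by an orthogonal matrix with this vector as first row. Then $\mu:=M_{11}$ and $(M^{-1})_{11}$ are real. Partitioning $M$ with $M_{22}$ of size $m-1$, we see that $\det M_{22}=(M^{-1})_{11}\det M$ is real too.

The contractions $\operatorname{diag}(r,0)$, $|r|\le1$, show that $|\mu|<1$. Define
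$$M_\pm:=M_{22}\mp M_{21}M_{12}/(1\pm\mu).$$
By Schur complement,
$$\det\big(I+\operatorname{diag}(\pm1,\Upsilon)M\big)=(1\pm\mu)\det(I+\Upsilon M_\pm),$$
so $M_\pm$ satisfy the hypothesis in dimension $m-1$. Moreover,
$$(1\pm\mu)\det M_\pm=\det\begin{bmatrix}1\pm\mu&\pm M_{12}\\ M_{21}&M_{22}\end{bmatrix}=\det M_{22}\pm\det M .$$
Hence $\det M_\pm$ are real and, by induction, lie in $(-1,1)$. The same then holds for
$$\det M=\tfrac{1+\mu}{2}\det M_+-\tfrac{1-\mu}{2}\det M_-.\qquad\blacksquare$$

This reduces a multivariable gain margin problem to a scalar one.

**Proposition 2.** *Let $L\in\mathbb R^{m\times m}$ be invertible with $\|L^{-1}\|<1$. If $A+B(I+\Upsilon L^{-1})^{-1}K$ is Schur for all contractions $\Upsilon$, then $|\det L|\ge\cosh h(A)$.*

*Proof.* Since $A+BK$ is Schur, the function
$$\phi(\zeta):=\frac{\det(I-\zeta A)}{\det L\,\det(I-\zeta(A+BK))}$$
is holomorphic in the open unit disc. For $0<|\zeta|<1$, the matrix $M=L^{-1}S(\zeta^{-1}I)$ satisfies the hypothesis of Proposition 1 by (2), and $\det M=\phi(\zeta)$ by (1). Also, $\phi(0)=1/\det L\in(-1,1)$. Thus $\phi$ takes values in
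$$\Omega:=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

The map $J(w)=2w/(1+w^2)$ sends the disc conformally onto $\Omega$, and is odd and increasing on $[-1,1]$. So $g:=J^{-1}\circ\phi$ maps the disc into itself. It vanishes, with multiplicity, at $1/\lambda$ for each eigenvalue $\lambda$ of $A$ with $|\lambda|>1$. Jensen's inequality gives $|g(0)|\le e^{-h(A)}$, and therefore
$$1/|\det L|=J(|g(0)|)\le J(e^{-h(A)})=1/\cosh h(A).\qquad\blacksquare$$

## III. Problem formulation

The plant is
$$x^+=A^\star x+B^\star u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
and we write $h:=h(A^\star)$. An *experiment* consists of a sensor accuracy $\sigma>0$ and finitely many runs, each given by an initial state and a finite sequence of commands $u^{\rm m}$. The plant receives $u=u^{\rm m}-e_u$ and the sensors return $x^{\rm m}=x+e_x$.

Collecting the $T$ transitions as columns gives a *record* $(X_1^{\rm m},X_0^{\rm m},U^{\rm m})$ of next states, current states and commands. The relation
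$$X_1^{\rm m}-E_1=A(X_0^{\rm m}-E_0)+B(U^{\rm m}-E_u)\tag{3}$$
holds for $[A^\star\ B^\star]$ and the actual errors $E^\star$. The record is *error-free* if $E^\star=0$.

The *size* of $E=[E_1;E_0;E_u]$ is
$$\|D^{-1}E\|_{p\to2},\qquad D:=\operatorname{diag}(\sigma I_{2n},I_m),$$
and $E$ is *admissible* if its size is at most $1$. For $p=2$ this is the energy bound of [1] with $\Theta=D^2$. For $p=1$ it is the instantaneous bound of [1], after a choice of units for $x$ and $u$. The consistent set is
$$\mathcal C:=\{[A\ B]:\text{(3) holds for some admissible }E\}.$$

We consider three requirements on a record.

- **(stab)** Some controller $\xi^+=A_c\xi+B_cx$, $u=C_c\xi+D_cx$, of any finite order, makes the closed-loop matrix Schur for all $[A\ B]\in\mathcal C$.
- **(quad)** There are $K$ and $P\succ0$ with $(A+BK)P(A+BK)^\top\prec P$ for all $[A\ B]\in\mathcal C$.
- **(lmi)** The LMI of [1, Thm. 1], for $p=2$, or of [1, Thm. 2], for $p=1$, is feasible.

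Let $z_k$ be the $k$th column of $[X_1^{\rm m};-X_0^{\rm m};-U^{\rm m}]$. After a Schur complement, both LMIs ask for $K$ and $P\succ0$ with
$$\operatorname{diag}\Big(-P,\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top\Big)\prec\sum_k\tau_kz_kz_k^\top-D^2.\tag{4}$$
For $p=2$, all $\tau_k=1$. For $p=1$, the $\tau_k\ge0$ are free. They cannot all vanish in the LMI of [1], and we have normalized their sum to $1$.

The *weighted record* is obtained by multiplying the $k$th columns by $\sqrt{\tau_k}$. By the Cauchy–Schwarz inequality, the size of its errors for $p=2$ is at most the size of the original errors. We use three results of [1].

**Fact 1.**

(a) (lmi) implies (quad), and hence (stab) [1, Thms. 1, 2].

(b) Let the actual errors be admissible and fix the weights. Then (4) is solvable if and only if the weighted record satisfies (quad) for $p=2$ and
$$\begin{bmatrix}X_0^{\rm m}\\U^{\rm m}\end{bmatrix}\begin{bmatrix}X_0^{\rm m}\\U^{\rm m}\end{bmatrix}^\top\succ\operatorname{diag}(\sigma^2I_n,I_m).\tag{5}$$
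This is [1, Thm. 1 and Rem. 1], since the lower right block of (4) implies (5).

(c) If $MM^\top\preceq NN^\top$, then $M=N\Upsilon$ for a contraction $\Upsilon$ [1, Prop. 1].

Condition (5) is the signal-to-noise assumption of [1]. To quantify its input part, define
$$\mathcal U:=U^{\rm m}\mathbb B_p,\tag{6}$$
$$\nu:=\inf\{|\det L|:L\text{ invertible},\ \mathcal U\subseteq L\mathbb B\}.\tag{7}$$
For $p=2$, we have $\nu=\det(U^{\rm m}U^{{\rm m}\top})^{1/2}$. For $p=1$, the set $\mathcal U$ is the convex hull of the commands and their negatives, and $\nu\le R^m$ if all commands have norm at most $R$. One may read $\log_2\nu$ as the number of bits of actuator resolution that the experiment uses.

**Problem 1.** For $\gamma\in[0,1]$, find the infimum $\nu_{\rm stab}$ of $\nu$ over all experiments whose record satisfies (stab) whenever the actual errors have size at most $\gamma$. Find likewise $\nu_{\rm quad}$ and $\nu_{\rm lmi}$.

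**Remark 1.** As in [5], the experiment may depend on the plant, while the certificate must cover all of $\mathcal C$. The set $\mathcal C$ always refers to errors of size $1$. Thus $\gamma=0$ measures the price of not knowing that errors are absent, and $\gamma=1$ asks for success against every admissible error. ◁

## IV. Lower bounds on the signal-to-noise ratio

Zero errors are allowed for every $\gamma$, so lower bounds for Problem 1 follow from error-free records. We drop the superscript ${\rm m}$ in this section. Only (3) is used, so the results apply to weighted records too.

**Lemma 1.** *If an error-free record satisfies (stab), then $\mathbb B\subseteq\mathcal U$. Moreover, whenever $\Delta\mathcal U\subseteq\operatorname{int}\mathbb B$, the matrix $I+\Delta$ is invertible and $[A^\star\ \ B^\star(I+\Delta)^{-1}]\in\mathcal C$.*

*Proof.* Suppose $g\in\mathbb B\setminus\mathcal U$. By separation, there is a row vector $\psi$ with $\psi g=1>\max_{u\in\mathcal U}|\psi u|$. Let $E_1=E_0=0$, $s\in\mathbb R$ and $\eta\in(0,1)$.

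If $f:=B^\star g\ne0$, take
$$E_u=g\big((1-\eta)\psi U-\eta sf^\top X_0\big),\qquad B=B^\star+(\eta^{-1}-1)f\psi .$$
If $B^\star g=0$, take any $f\ne0$ and
$$E_u=g(\psi U-\eta sf^\top X_0),\qquad B=B^\star+\eta^{-1}f\psi .$$
In both cases, substitution shows that (3) holds with $A=A^\star-sff^\top$, and $B$ does not depend on $s$.

For any $s$, the errors for $s$ and $-s$ are both admissible when $\eta$ is small. The traces of the two closed-loop matrices differ by $2s|f|^2$. For large $s$ they cannot both be Schur, which contradicts (stab). Hence $\mathbb B\subseteq\mathcal U$.

If $\Delta\mathcal U\subseteq\operatorname{int}\mathbb B$, then $\Delta\mathbb B\subseteq\operatorname{int}\mathbb B$, so $I+\Delta$ is invertible. The admissible error $E_1=E_0=0$, $E_u=-\Delta U$ gives the last claim. ∎

**Theorem 1.** *If an error-free record satisfies (stab), then $\nu\ge\cosh h$.*

*Proof.* Let $\mathcal U\subseteq L_0\mathbb B$ with $L_0$ invertible, and let $L=sL_0$ with $s>1$. By Lemma 1, $\|L^{-1}\|<1$ and
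$$\begin{bmatrix}A^\star&0\\B_c&A_c\end{bmatrix}+\begin{bmatrix}B^\star\\0\end{bmatrix}(I+\Upsilon L^{-1})^{-1}\begin{bmatrix}D_c&C_c\end{bmatrix}$$
is Schur for all contractions $\Upsilon$. The first summand has entropy at least $h$, so Proposition 2 gives $|\det L|\ge\cosh h$. Let $s\downarrow1$. ∎

With a common Lyapunov function, we can find a large ellipsoid *inside* $\mathcal U$. For $p=1$ this is stronger than a bound on $\nu$.

**Theorem 2.** *If an error-free record satisfies (quad), there is a matrix $L$ with*
$$L\mathbb B\subseteq\mathcal U,\qquad|\det L|\ge e^h.$$
*In particular, $\nu\ge e^h$. If $p=1$ and the record satisfies (lmi), then $\nu\ge m^{m/2}e^h$.*

*Proof.* Write $A,B,K$ for $A^\star,B^\star$ and the gain in state coordinates where $P=I$. By Lemma 1,
$$\|A+B(I+\Delta)^{-1}K\|<1\quad\text{whenever }\Delta\mathcal U\subseteq\operatorname{int}\mathbb B.$$
Let $Z$ be real orthogonal. Then (2) gives $\det(I+\Delta S(Z))\ne0$ for all these $\Delta$.

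We claim that $S(Z)\mathbb B\subseteq\mathcal U$. Otherwise there are $d\in\mathbb B$ and a row vector $\psi$ with $\psi S(Z)d=1>\max_{u\in\mathcal U}|\psi u|$. Then $\Delta=-d\psi$ maps $\mathcal U$ into $\operatorname{int}\mathbb B$ and makes $I+\Delta S(Z)$ singular, a contradiction.

We choose $Z$ by averaging. Let $A=V_1\operatorname{diag}(s_i)V_2^\top$ be a singular value decomposition. Put $Z=V_1\Lambda V_2^\top$, where $\Lambda$ is diagonal with independent uniform signs. Then
$$\mathbb E|\det(Z-A)|=\prod_i\frac{|1-s_i|+1+s_i}{2}=\prod_i\max\{1,s_i\}\ge e^h.$$
The last step is Weyl's inequality between products of the largest eigenvalue moduli and singular values [13, Thm. 3.3.2].

The matrix $N:=V_1^\top(A+BK)V_2$ has norm less than $1$, so
$$|\det(Z-A-BK)|=\det(I-\Lambda N)>0.$$
This determinant is affine in each sign, so its mean is $1$. By (1), some choice of signs gives $|\det S(Z)|\ge e^h$. Take $L=S(Z)$. Comparing volumes gives $\nu\ge e^h$.

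Finally, let $p=1$ and let (4) hold. By Fact 1(b) and the part just proved, $W:=\sum_k\tau_ku_ku_k^\top$ has $\det W\ge e^{2h}$, where $u_k$ is the $k$th column of $U$. If $\mathcal U\subseteq L_0\mathbb B$ with $L_0$ invertible, then $\operatorname{tr}(L_0^{-1}WL_0^{-\top})\le1$. The inequality of arithmetic and geometric means gives $\det W\le m^{-m}(\det L_0)^2$, so $|\det L_0|\ge m^{m/2}e^h$. ∎

Sensors obey a similar bound, in which only their $m$ best directions count. We do not claim that this bound is sharp.

**Theorem 3.** *Consider an error-free record with $X_i\mathbb B_p\subseteq\frac{\sigma}{\sqrt2}L\mathbb B$ for $i=0,1$, where $L=L^\top\succ I$ has eigenvalues $\ell_1\ge\dots\ge\ell_n$. If a static gain $K$ makes $A+BK$ Schur for all $[A\ B]\in\mathcal C$, then*
$$\ell_1\cdots\ell_{\min\{m,n\}}\ge\cosh h.$$

*Proof.* If $\|\Gamma L\|\le1$, the errors $E_i=-\Gamma X_i$, $E_u=0$ are admissible. They show that
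$$\big[(I+\Gamma)A^\star(I+\Gamma)^{-1}\ \ (I+\Gamma)B^\star\big]\in\mathcal C.$$
By similarity, $A^\star+B^\star K(I+\Gamma)$ is Schur.

If $K=0$, then $h=0$ and we are done. Otherwise write $K=K_1V$, where $V$ has $\operatorname{rank}K$ orthonormal rows. Let $R:=(VL^2V^\top)^{1/2}\succ I$ and $H:=(R^2-I)^{1/2}$.

For a contraction $\Upsilon$, the matrix $\Upsilon':=H(R+\Upsilon)^{-1}H-R$ is also a contraction. Indeed, for any $y$ and $w=(R+\Upsilon)^{-1}Hy$,
$$|\Upsilon'y|^2-|\Upsilon w|^2=|Hw-Ry|^2-|Hy-Rw|^2=|y|^2-|w|^2.$$
Thus $\Gamma:=V^\top\Upsilon'R^{-1}V$ satisfies $\|\Gamma L\|\le1$, and
$$K(I+\Gamma)=K_1HR^{-1}\,(I+\Upsilon R^{-1})^{-1}\,HR^{-1}V.$$
Proposition 2 gives $\det R\ge\cosh h$. Eigenvalue interlacing and $\ell_i>1$ give $\det R\le\ell_1\cdots\ell_{\min\{m,n\}}$. ∎

**Remark 2.** The set $\mathcal C$ ignores that consecutive transitions share a state error [1, Rem. 1]. The errors constructed above respect this structure, since $e_x=0$ or $e_x=-\Gamma x$. Exploiting it therefore cannot beat the bounds for (stab) and (quad), or Theorem 3. ◁

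## V. Experiments that approach the bounds

We first solve a robust control problem for the set
$$\mathcal G_L:=\{[A^\star\ \ B^\star(I+\Upsilon L^{-1})^{-1}]:\Upsilon\text{ a contraction}\},\qquad L=L^\top\succ I.$$
We then build experiments whose consistent sets are close to it. For $m\ge2$ the shape of $L$ must be matched to the plant, and we find it as a fixed point.

**Lemma 2.** *Let $(A^\star,B^\star)$ be stabilizable.*

*(a) For each $\nu_0>e^h$, there is $L=L^\top\succ I$ with $\det L<\nu_0$ such that (quad) holds with $\mathcal G_L$ in place of $\mathcal C$.*

*(b) If $m=1$, the same is true for (stab) and each $\nu_0>\cosh h$.*

*Proof.* Choose coordinates with $A^\star=\operatorname{diag}(A_{\rm u},A_{\rm s})$ and $B^\star=[B_{\rm u};B_{\rm s}]$. Here $A_{\rm s}$ is Schur and $A_{\rm u}$, of size $n_{\rm u}$, has all eigenvalues of modulus at least $1$. The pair $(A_{\rm u},B_{\rm u})$ is controllable.

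If $n_{\rm u}=0$, take $K=0$ and $L$ close to $I$. Otherwise, for $r\in(0,1)$, let
$$F:=A_{\rm u}/r,\qquad G:=B_{\rm u}/r,\qquad\mu:=|\det F|=e^hr^{-n_{\rm u}}>1.$$

(a) For $W\succ0$, define
$$\Pi:=\sum_{k\ge1}F^{-k}GWG^\top(F^{-k})^\top\succ0,\qquad\Psi(W):=(W^{-1}+G^\top\Pi^{-1}G)^{-1}.$$
Since $F\Pi F^\top=\Pi+GWG^\top$, we have $\det\Psi(W)=\mu^{-2}\det W$. Also $0\prec\Psi(W)\preceq W$. The eigenvalues of $W^{-1}\Psi(W)$ thus lie in $(0,1]$ and have product $\mu^{-2}$, so $\Psi(W)\succeq\mu^{-2}W$.

It follows that the continuous map $W\mapsto I+W-\Psi(W)$ sends the compact convex set $\{I\preceq W\preceq\mu^2I\}$ into itself. By Brouwer's theorem it has a fixed point $W$. Then $\Psi(W)=I$ and $\det W=\mu^2$.

For this $W$, put $Q:=\Pi^{-1}$ and $K_{\rm u}:=-G^\top QF$. We have $G^\top QG=I-W^{-1}$, and the matrix inversion lemma gives
$$F^{-\top}QF^{-1}=(\Pi+GWG^\top)^{-1}=Q-QGG^\top Q.$$
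Hence $F^\top QF=Q+K_{\rm u}^\top K_{\rm u}$. Writing $|x|_Q^2=x^\top Qx$, we obtain
$$|Fx+Gv|_Q^2=|x|_Q^2+|v-K_{\rm u}x|^2-v^\top W^{-1}v.\tag{8}$$

Let $L:=W^{1/2}/r\succ I$. For $v=(I+\Upsilon L^{-1})^{-1}K_{\rm u}x$, we have $|v-K_{\rm u}x|=|\Upsilon L^{-1}v|\le|W^{-1/2}v|$. By (8), $|A_{\rm u}x+B_{\rm u}v|_Q\le r|x|_Q$.

With $K=[K_{\rm u}\ \ 0]$, the closed-loop matrices over $\mathcal G_L$ are block triangular. Their diagonal blocks have norms uniformly below $1$ in fixed quadratic norms, and their off-diagonal block is bounded. Scaling down the stable coordinates gives a common quadratic Lyapunov function. Finally, $\det L=e^hr^{-n_{\rm u}-m}\to e^h$ as $r\uparrow1$.

(b) This is the optimal gain margin of [12], for which we give a direct construction. Let $a$ be the characteristic polynomial of $F$ and let $\tilde a(z):=z^{n_{\rm u}}a(1/z)/a(0)$. The function $b:=a/(\mu\tilde a)$ is holomorphic on $|z|\ge1$, has modulus $1$ on the unit circle and equals $1/\mu$ at infinity. So $|b(z)|<1$ for $|z|>1$.

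Choose a row $H$ with $H(zI-F)^{-1}G=1/a(z)$, and a minimal realization $(F_c,G_c,H_c)$ of $1/\tilde a$. The cascade
$$\bar F=\begin{bmatrix}F&0\\G_cH&F_c\end{bmatrix},\qquad\bar G=\begin{bmatrix}G\\0\end{bmatrix}$$
realizes $1/(a\tilde a)$ with $2n_{\rm u}$ states, so it is controllable. Choose $\bar K$ such that $\bar F+\bar G\bar K$ has characteristic polynomial
$$\pi:=(a^2+\mu^2\tilde a^2)/(1+\mu^2).$$

Let $L:=(\mu+\mu^{-1})/2>1$ and let $\delta$ be real with $|\delta|\le1/L$. The eigenvalues of $\bar F+\bar G\bar K/(1+\delta)$ are the roots of
$$\pi+\delta a\tilde a=\frac{\mu^2\tilde a^2}{1+\mu^2}\,(1+2\delta Lb+b^2).$$
The last factor vanishes only if $|b|=1$, so no root has $|z|>1$. Multiplying the closed-loop matrix by $r$ makes it Schur. Therefore the controller
$$\xi^+=rF_c\xi+rG_cHx_{\rm u},\qquad u=\bar K[x_{\rm u};\xi]$$
stabilizes all of $\mathcal G_L$. As $r\uparrow1$, $L\to\cosh h$. ∎

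From now on, let
$$t:=\begin{cases}1,&m=1,\\1+2\gamma,&m\ge2.\end{cases}$$

**Lemma 3.** *For each $\kappa\ge1$, consider a family of records with $\sigma=1/\kappa$, actual errors of size at most $\gamma$, a fixed $U^{\rm m}$, and $X_0^{\rm m}=\kappa\Phi+O(1)$ uniformly. Suppose that the fixed matrix $\Phi$ has full row rank and that, for some $L=L^\top\succ I$,*
$$tL\mathbb B\subseteq U^{\rm m}(\mathbb B_p\cap\ker\Phi).\tag{9}$$
*If (stab), respectively (quad), holds with $\mathcal G_L$ in place of $\mathcal C$, then it holds for all these records once $\kappa$ is large enough.*

*Proof.* Suppose not. Take failing records with $\kappa_j\to\infty$ whose actual input errors $E^\star_{u,j}$ converge to some $E_u^\star$.

Consider any systems $[A_j\ B_j]$ consistent with these records, with input errors $E_{u,j}$. Subtracting the two instances of (3) gives
$$(A_j-A^\star)(\kappa_j\Phi+O(1))+B_j(U^{\rm m}-E_{u,j})-B^\star(U^{\rm m}-E^\star_{u,j})=O(1/\kappa_j).$$
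Since $\Phi$ has full row rank, $\|A_j-A^\star\|=O((1+\|B_j\|)/\kappa_j)$. Hence, uniformly over $c\in\mathbb B_p\cap\ker\Phi$,
$$B_j(U^{\rm m}-E_{u,j})c=B^\star(U^{\rm m}-E^\star_{u,j})c+O\big((1+\|B_j\|)/\kappa_j\big).\tag{10}$$

Let $\beta:=\lambda_{\min}(L)>1$. By (9), we can choose $c$ so that $U^{\rm m}c$ is $\beta$ times a top right singular vector of $B_j$. The left side of (10) then has norm at least $(\beta-1)\|B_j\|$. So $B_j$ is bounded and $A_j\to A^\star$. Along a subsequence, $B_j\to B$ and $E_{u,j}\to E_u$, with
$$B(U^{\rm m}-E_u)c=B^\star(U^{\rm m}-E_u^\star)c\qquad\forall c\in\mathbb B_p\cap\ker\Phi.\tag{11}$$

*Case $m\ge2$.* By (9) and (11), for each $w\in tL\mathbb B$ there are $d\in\mathbb B$ and $d^\star\in\gamma\mathbb B$ with
$$(B^\star-B)(w-d^\star)=B(d^\star-d).$$
Given $y$, let $q=(B^\star-B)^\top y$ and choose $w$ with $q^\top w=t|Lq|$. Then
$$(1+2\gamma)|Lq|-\gamma|q|\le(1+\gamma)|B^\top y|.$$
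Since $|q|\le|Lq|$, we get $|Lq|\le|B^\top y|$ for all $y$. Fact 1(c) gives $(B^\star-B)L=B\Upsilon$ for a contraction $\Upsilon$, that is, $[A^\star\ B]\in\mathcal G_L$.

Now choose each $[A_j\ B_j]$ to be a consistent system on which the controller for $\mathcal G_L$, or its pair $(K,P)$, fails. Success is an open condition on $[A\ B]$ and holds at the limit. This is a contradiction.

*Case $m=1$.* Fix $c\in\mathbb B_p\cap\ker\Phi$ with $U^{\rm m}c=L$, and let $\alpha:=1-E_u^\star c/L>0$. This number does not depend on the choice of $[A_j\ B_j]$. By (11), $[A^\star\ \ B/\alpha]\in\mathcal G_L$. The same contradiction follows for the controller whose output is divided by $\alpha$. ∎

We can now answer Problem 1.

**Theorem 4.** *Let $(A^\star,B^\star)$ be stabilizable and $\gamma\in[0,1]$. Let $\vartheta=1$ for the energy bound and $\vartheta=m^{m/2}$ for the instantaneous bound. Then*
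$$e^h\le\nu_{\rm quad}\le t^me^h,\qquad\vartheta e^h\le\nu_{\rm lmi}\le t^m\vartheta e^h,\qquad\cosh h\le\nu_{\rm stab}\le\nu_{\rm quad}.$$
*In particular, $\nu_{\rm quad}=e^h$ and $\nu_{\rm lmi}=\vartheta e^h$ if $\gamma=0$ or $m=1$. If $m=1$, also $\nu_{\rm stab}=\cosh h$. The upper bounds need at most $n$ runs, and a single run if $A^\star$ is cyclic.*

*Proof.* The lower bounds are Theorems 1 and 2, and $\nu_{\rm stab}\le\nu_{\rm quad}$ is immediate. For the remaining upper bounds, take $L$ from Lemma 2.

*The experiment.* Begin with $n$ transitions under zero command whose starting states, in the absence of errors, span $\mathbb R^n$. If $A^\star$ is cyclic, use one run from a cyclic vector. Otherwise use $n$ one-step runs.

Let $\sum_{i=0}^n\chi_iz^i$ be the characteristic polynomial of $A^\star$, scaled so that $\sum_i|\chi_i|^p=1$. Given vectors $w_1,\dots,w_N\in\mathbb R^m$, continue the last run with $N$ blocks of $n+1$ steps. At step $i=0,\dots,n$ of block $j$, command
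$$\chi_iw_j\quad\text{if }p=2,\qquad\operatorname{sign}(\chi_i)\,w_j\quad\text{if }p=1.$$

Let $\Phi$ be the matrix of current states that these runs would produce under zero input. It has full row rank. Multiply the initial states by $\kappa$ and set $\sigma=1/\kappa$. Then $X_0^{\rm m}=\kappa\Phi+O(1)$, uniformly over admissible errors.

Let $c_j$ have entries $\chi_0,\dots,\chi_n$ on block $j$ and zeros elsewhere. The $c_j$ have disjoint supports and unit $p$-norm. They satisfy $U^{\rm m}c_j=w_j$ and, by the Cayley–Hamilton theorem, $\Phi c_j=0$. Hence
$$\mathcal U=[w_1\ \cdots\ w_N]\,\mathbb B_p=U^{\rm m}(\mathbb B_p\cap\ker\Phi).$$

*Requirements (quad) and (stab).* For $p=2$, let the $w_j$ be the columns of $tL$. For $p=1$ and $\eta>0$, take finitely many $w_j\in(1+\eta)tL\mathbb B$ whose convex hull contains $tL\mathbb B$. In both cases (9) holds and $\nu\le(1+\eta)^mt^m\det L$. Lemmas 2 and 3 give $\nu_{\rm quad}\le t^me^h$ and, for $m=1$, $\nu_{\rm stab}\le\cosh h$.

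*Requirement (lmi), $p=2$.* Use $L$ from Lemma 2(a). The experiment above satisfies
$$U^{\rm m}U^{{\rm m}\top}=t^2L^2,\qquad U^{\rm m}\Phi^\top=\sum_jw_j(\Phi c_j)^\top=0.\tag{12}$$
After congruence with $\operatorname{diag}(I/\kappa,I)$, the difference of the two sides of (5) tends uniformly to $\operatorname{diag}(\Phi\Phi^\top,t^2L^2-I)\succ0$. So (5) and (quad) hold for large $\kappa$, and Fact 1(b) gives (lmi).

*Requirement (lmi), $p=1$.* For $\eta\in(0,1)$, let $w_1,\dots,w_m$ be the columns of $t\sqrt{m/(1-\eta)}\,L$. Give weight $\eta/n$ to each of the first $n$ transitions, and weight $(1-\eta)|\chi_i|/m$ to step $i$ of each block. These weights sum to $1$.

The weighted versions of $U^{\rm m}$ and $\Phi$ satisfy $U^{\rm m}U^{{\rm m}\top}=t^2L^2$ and $U^{\rm m}\Phi^\top=0$, as in (12), and the weighted $\Phi$ has full row rank. They satisfy (9) for $p=2$: for $v\in\mathbb B$, take $c=U^{{\rm m}\top}(tL)^{-1}v$.

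As in the previous case, the weighted records satisfy (quad) and (5) for large $\kappa$, so (4) is solvable. Finally,
$$\nu\le t^m\big(m/(1-\eta)\big)^{m/2}\det L,$$
and we let $\eta\downarrow0$ and $\det L\to e^h$. ∎

Theorem 4 separates three costs when $\gamma=0$ or $m=1$. The plant requires at least $\log_2\cosh h$ bits. Restricting to a static gain with a common quadratic Lyapunov function adds less than one bit in total, since $e^h<2\cosh h$. The LMI for instantaneous bounds adds exactly $\frac m2\log_2m$ bits, whatever the plant.

## VI. Examples

We use the instantaneous bound, with commands of norm at most $R$ times the bound on the input error.

First, consider a controllable single-input plant with $n=10$ and all eigenvalues of modulus $2$. Then $e^h=1024$ and $\cosh h=512+2^{-11}$. If $R\le512$, no experiment of any length guarantees (stab). If $R>\cosh h$, some experiment guarantees (stab) against all admissible errors. If $R>1024$, some experiment guarantees (lmi).

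Second, let $A^\star=2I_3$, $B^\star=I_3$ and $\gamma=0$, so that $e^h=8$. In Lemma 2(a) one can take $W=(2/r)^2I$, which makes $L$ a multiple of the identity. Since $\nu\le R^3$, we obtain the following.

| Requirement | Necessary | Sufficient, with a suitable experiment |
|---|---|---|
| (stab) | $R\ge(65/16)^{1/3}\approx1.60$ | $R>2$ |
| (quad) | $R\ge2$ | $R>2$ |
| (lmi) | $R\ge2\sqrt3\approx3.46$ | $R>2\sqrt3$ |

Suppose instead that only one actuator is excited at a time. Then $\mathcal U\subseteq R\mathbb B_1$. If $L\mathbb B\subseteq R\mathbb B_1$, then $|L^\top s|\le R$ for every sign vector $s$, and averaging gives $\operatorname{tr}(LL^\top)\le R^2$. Hence $|\det L|\le(R/\sqrt3)^3$, and by Theorem 2 even (quad) needs $R\ge2\sqrt3$. Combining actuators lowers the threshold for (quad) to $2$, but it cannot lower the threshold for the LMI.

## VII. Conclusions

We have related the actuator signal-to-noise ratio needed for data-driven stabilization to the topological entropy of the plant. The thresholds for a common quadratic Lyapunov function and for the two LMIs of [1] are exact for every stabilizable plant when the actual errors vanish. For one input they are exact against all admissible errors, as is the threshold for arbitrary LTI controllers.

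For several inputs, two gaps remain. The threshold for arbitrary LTI controllers is known within a factor of $2$ on error-free records, and worst-case errors leave a further factor of at most $3^m$. Exact thresholds with bounded states and a fixed sensor accuracy are also open.
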